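# The Cost of Learning Demand under Economies of Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with decreasing marginal costs allocates $r$ kinds of items online to a known number $n$ of unit-demand buyers, drawn i.i.d. from an unknown distribution. Blum, Mansour and Yang showed that an initial sample lets the seller compete with the optimum in hindsight. We determine how fast this optimum can be approached in expectation when computation is unrestricted.

Suppose that every buyer must receive an item from her list and that copy $t$ of an item costs $t^{-\alpha}$, for a fixed $0<\alpha<1$. For $r\ge5$ and $n^{1-\alpha}/r$ sufficiently large, the optimal competitive ratio is $1+\Theta((r/n^{1-\alpha})^{1/(3-2\alpha)})$ if $\alpha<1/2$, and $1+\Theta((r/n^{1-\alpha})^{1/2})$ if $\alpha>1/2$. At $\alpha=1/2$ our bounds match up to a logarithmic factor. We also find the exact worst-case rate when average cost is at most $\beta$ times marginal cost, for a fixed $\beta>1$, and first copies have comparable costs.

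For values in $[0,1]$, $r\ge2$ and $n/r$ sufficiently large, the minimax regret is $\Theta(r^{1/3}n^{2/3})$, both for welfare under a budget and for social surplus.

## 1 Introduction

A print shop is making shirts for a race, one for each of $n$ runners as they register. Shirts come in red and blue, and each color gets cheaper as more of it is printed. Almost all runners accept either color, so the shop would like to print only one. However, about $\sqrt n$ runners belong to a club that insists on its own color, and the shop does not know which color that is. By the time the first club member appears, about $\sqrt n$ shirts have been printed. If they are the wrong color, the shop must pay for a second production run of about $\sqrt n$ shirts, whether or not it now switches.

With constant marginal costs, the shop would have had nothing to learn. Economies of scale turn early allocations into commitments, made before the information needed to choose them has arrived.

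Blum, Mansour and Yang [4] introduced the model behind this example. Their algorithms solve the problem on an initial sample and apply the resulting policy to later buyers. The guarantees require large markets: for marginal cost $1/\sqrt t$, losing only a factor $1+\epsilon$ to learning takes on the order of $r^6/\epsilon^{10}$ buyers. That paper gives no lower bounds on this loss. We ask how much of it is unavoidable, for each of its three objectives.

### 1.1 Our Results and Techniques

In the *allocate-all* problem, each buyer must get an item from her list, at minimum total cost. We treat both cost classes of [4]:

- $\alpha$-poly costs have marginal cost $t^{-\alpha}$. For them we put $\beta=1/(1-\alpha)$.
- $\beta$-nice costs may differ between items, and have average cost at most $\beta$ times marginal cost. As in [4, Theorem 4.11], first copies have comparable costs.

The table gives the number of buyers beyond which ratio $1+\epsilon$ is attainable. Here $r\ge5$, $\epsilon$ is small, and $\alpha\in(0,1)$ or $\beta>1$ is fixed. Both columns allow the offline problem to be solved exactly.

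| Costs | Sufficient by the analysis of [4] | This paper |
|---|---|---|
| $\alpha$-poly, $\alpha<1/2$ | $r^{\beta(\beta+1)}\epsilon^{-\beta(\beta+3)}$ | $\Theta(r^\beta\epsilon^{-\beta-2})$ |
| $\alpha$-poly, $\alpha>1/2$ | $r^{\beta(\beta+1)}\epsilon^{-\beta(\beta+3)}$ | $\Theta(r^\beta\epsilon^{-2\beta})$ |
| $\alpha$-poly, $\alpha=1/2$ | $r^6\epsilon^{-10}$ | $r^2\epsilon^{-4}$, up to a factor $O(\min\{r,\log\frac1\epsilon\})$ |
| $\beta$-nice, worst case | requires a preview of buyers | $\Theta(r^\beta\epsilon^{-\beta(\beta+2)})$, without preview |

The change at $\alpha=1/2$ reflects two different obstacles. When marginal costs fall quickly, the hardest instances resemble the print shop: the right choice depends on rare buyers who have not yet appeared. When they fall slowly, it depends on a small difference between two common types. In the upper bound, the same transition appears because $\sum_t t^{-2\alpha}$ converges exactly when $\alpha>1/2$. Unequal cost curves are harder still, because a choice that is slow to learn can be tied to one that is expensive to reverse.

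For the upper bounds, we replace each cost curve by a tangent line. The error of a learned policy then becomes an integral over events of the form "the list misses the set $A$." We bound that integral as a whole, without estimating each item's demand separately.

For the *allocate with budget* problem, with values in $[0,1]$, we obtain welfare $(1-\epsilon)\mathrm{OPT}-O(r/\epsilon^2)$ and show that the additive term is optimal. The minimax regret is $\Theta(r^{1/3}n^{2/3})$, whereas tuning [4, Theorem 5.7] gives an additive loss of $\tilde O(r^2n^{2/3})$. The same regret bound holds for *social surplus*. Both lower bounds hold for every $\alpha\in(0,1)$, with $\alpha$-poly costs (scaled, in the case of surplus) and buyers who want at most one item.

Our guarantees are in expectation, while those of [4] hold with high probability. The lower bounds apply to all randomized online algorithms. The upper bounds accept any offline approximation algorithm, and so give polynomial-time factors $\beta+\epsilon$ for allocate-all and $1-1/e-\epsilon$ for the budgeted problem. We claim that the additive terms are optimal only for factors $1\pm\epsilon$.

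### 1.2 Related Work

The closest work is [4], from which we take the model, permutation policies, and the idea of solving a sample with rescaled costs. Offline covering with concave costs was studied by Cardinal and Dumeunier [5], and random-order set cover by Gupta, Kehne and Levin [9]. Increasing marginal costs are treated in [3, 11]. Sun and Lin [15] study increasing returns when every customer accepts every product and the number of customers is uncertain.

Several of our tools come from elsewhere. Tangent representations of concave costs are standard in facility location [14]. Re-solving at doubling times appears in [2]. Our lower bounds use the testing methods of Le Cam and Assouad [17]. A related change of rate at exponent $1/2$ occurs in estimating power sums of a distribution [12], and regret with exponent $2/3$ is familiar from bandits with switching costs [6].

For general values, Hsu et al. [10] already give uniform convergence bounds for prices that are nearly linear in $r$. Selling a given supply at exponentially adjusted prices is also known [1, 8]. The new parts of Section 5 are the lower bound and an additive term free of logarithms and of $n$. The latter uses offset symmetrization [13] and an argument in the spirit of shallow packings [7].

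## 2 Model, Definitions, and Notation

### 2.1 Utility Functions

There are $r$ items and $n$ unit-demand buyers. Buyer $j$ has values $u_j\in[0,1]^r$, drawn i.i.d. from an unknown distribution. The seller knows $n$ and the costs. It sees $u_j$ on arrival and must allocate immediately and irrevocably. For $\{0,1\}$ values, $S_j=\{i:u_{j,i}=1\}$ is the buyer's *list*.

### 2.2 Production cost

Producing $t$ copies of item $i$ costs $c_i(t)$, where $c_i(0)=0$. The marginal costs $\Delta_i(t)=c_i(t)-c_i(t-1)$ are nonnegative and nonincreasing. We interpolate linearly, so each $c_i$ is concave and subadditive on $[0,\infty)$.

For $\beta>1$, costs are *$\beta$-nice* if $c_i(t)/t\le\beta\Delta_i(t)$ for all integers $t\ge1$, and $1\le c_i(1)\le C$ for a constant $C$. They are *$\alpha$-poly* if every $c_i$ equals $c(t)=\sum_{\tau\le t}\tau^{-\alpha}$. Throughout,
$$\gamma=1/\beta=1-\alpha .$$
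The $\alpha$-poly cost satisfies $c(x)\le\beta x^\gamma$ and $c(x)\sim\beta x^\gamma$, and its slope at $x$ lies between $(x+1)^{-\alpha}$ and $x^{-\alpha}$. In particular, it is $\beta$-nice.

### 2.3 Allocation problems

- In *allocate-all*, lists are nonempty, each buyer gets one item from her list, and we minimize cost.
- In *allocate with budget*, cost may never exceed $B$, and we maximize welfare, the total value received.
- In *social surplus*, we maximize welfare minus cost.

We write ALG for the algorithm's objective value and OPT for the optimum in hindsight. The competitive ratio for allocate-all is the supremum of $\mathbb E\,\mathrm{ALG}/\mathbb E\,\mathrm{OPT}$ over distributions. For the other two problems, the regret is $\mathbb E[\mathrm{OPT}-\mathrm{ALG}]$.

Hidden constants may depend on $\alpha$, $\beta$, $C$ and the offline approximation factor $\rho$, but on nothing else.

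## 3 Structural Results

A *permutation policy* $\pi$ gives each buyer the first item of $\pi$ on her list. Let $q_i(\pi)$ be the probability that this item is $i$, and define the *fluid costs*
$$\Phi(\pi,t)=\sum_i c_i(t\,q_i(\pi)),\qquad \Phi(t)=\min_\pi\Phi(\pi,t).$$
By Jensen's inequality, serving at most $t$ fresh buyers with $\pi$ has expected cost at most $\Phi(\pi,t)$.

**Lemma 3.1.** *For $\beta$-nice costs, $x\ge0$ and $s\in[0,1]$, we have $c_i(sx)\le2s^\gamma c_i(x)$. Consequently $\Phi(st)\le2s^\gamma\Phi(t)$, and $\mathrm{OPT}\ge n^\gamma/2$ in the allocate-all problem.*

*Proof.* For $x\in(t-1,t)$ we have $c_i(x)\le\beta t\Delta_i(t)\le\beta(x+1)c_i'(x)$. Hence $c_i(x)/(x+1)^\gamma$ is nondecreasing. On $[1,\infty)$, the function $c_i(x)/x^\gamma$ is between one and two times this quantity. On $[0,1]$, it is itself nondecreasing. This proves the first claim, and the second follows.

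Finally, if $\sum_i x_i=n$, concavity gives $\sum_i c_i(x_i)\ge\min_i c_i(n)$, which is at least $n^\gamma/2$ by the first claim. □

The lower bounds use a standard fact: total variation is at most Hellinger distance, whose square is subadditive over products [17, Section 2.4]. In our setting it reads as follows.

**Fact 3.2.** *Suppose two buyer distributions give probabilities $\lambda_S^+/n$ and $\lambda_S^-/n$ to certain lists $S$ and agree elsewhere. Put*
$$H=\sum_S\Big(\sqrt{\lambda^+_S}-\sqrt{\lambda^-_S}\Big)^2.$$
*Then the two laws of the first $t_0$ buyers have total variation distance at most $\sqrt{t_0H/n}$.*

## 4 Uniform Unit Demand and the Allocate-All Problem

Define
$$\kappa=\begin{cases}\max\{1,2\gamma\}&\text{for $\alpha$-poly costs},\\ \beta+1&\text{for the class of $\beta$-nice costs}.\end{cases}$$
For $\epsilon\in(0,1/2]$, put $L=\sqrt{\min\{r,\ln(1/\epsilon)\}}$ for $\frac12$-poly costs, and $L=1$ otherwise.

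We assume an offline $\rho$-approximation algorithm for the costs $x\mapsto c_i(hx)$, where $h$ is a positive integer. Exhaustive search gives $\rho=1$. The greedy algorithm gives $\rho=\beta$ in polynomial time [4, Theorem 4.4 and Lemma 4.9].

### 4.1 Generalization Result

**Algorithm** $\mathit{Learn}(\ell,h)$

1. Run the offline algorithm on the first $\ell$ lists, with costs $c_i(hx)$. Let $x_i$ be the number of copies of item $i$ it uses, and let $\Gamma=\sum_i c_i(hx_i)$.
2. Put $\bar p=\max_i\Delta_i(h)$. Set $p_i=\Delta_i(hx_i)$ if $x_i\ge1$, and $p_i=\bar p$ otherwise.
3. Return the permutation $\hat\pi$ that sorts the items by increasing $p_i$.

Comparing with a permutation that attains $\Phi(h\ell)$, Jensen's inequality gives
$$\mathbb E\Gamma\le\rho\,\Phi(h\ell).\tag{1}$$

For a set $A$ of items, let $N(A)$ count the sampled lists disjoint from $A$, and let $\nu(A)=\mathbb EN(A)$.

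**Lemma 4.1.** *There is a random variable $\Lambda\ge0$ with $\mathbb E\Lambda\le5\min\{r,\sqrt{r\,\mathbb E\Gamma}\}$ such that every $A\subseteq\{i:x_i\ge1\}$ satisfies*
$$\nu(A)-N(A)\le\sqrt{2\Lambda N(A)}+2\Lambda.$$

*Proof.* Put $w_A=\ln\big(2^{|A|+1}\binom r{|A|}\big)$, so that $\sum_Ae^{-w_A}\le1$. Let $\xi\ge0$ be the least number such that
$$\nu(A)-N(A)\le\sqrt{2\nu(A)(w_A+\xi)}\qquad\text{for all }A.$$
The Chernoff bound and a union bound give $\Pr[\xi>y]\le e^{-y}$, so $\mathbb E\xi\le1$.

Let $k$ be the number of items with $x_i\ge1$. Then $1\le k\le\min\{r,\Gamma\}$. For $|A|\le k$ we have $w_A\le2k+k\ln(er/k)\le4\sqrt{rk}$. Take $\Lambda=4\sqrt{rk}+\xi$, which has the stated expectation. The inequality $\nu-N\le\sqrt{2\nu\Lambda}$ implies $\sqrt\nu\le\sqrt N+\sqrt{2\Lambda}$, and substituting this back proves the lemma. □

**Theorem 4.2.** *For $\epsilon\in(0,1/2]$, the quantity $\mathbb E\,\Phi(\hat\pi,h\ell)$ is at most:*

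*(a) $(1+\epsilon)\mathbb E\Gamma+O(rh/\epsilon)$, for $\beta$-nice costs;*

*(b) $(1+\epsilon)\mathbb E\Gamma+O(rh^\gamma\epsilon^{1-\kappa}L)$, for $\alpha$-poly costs;*

*(c) $O(\mathbb E\Gamma+\sqrt{r\,\mathbb E\Gamma})$, for either class, if $h=1$.*

*Proof.* By concavity, every item and every $y\ge0$ satisfy
$$c_i(y)\le c_i(hx_i)+c_i(h-1)+p_i(y-hx_i).$$
For $x_i\ge1$ this follows from the supporting line at $hx_i$. For $x_i=0$ it follows from the supporting line at $h-1$ with slope $\Delta_i(h)\le\bar p$.

Write $p(S)=\min_{i\in S}p_i$. Then $\sum_ip_iq_i(\hat\pi)=\mathbb E_S\,p(S)$ for a fresh list $S$, and $\sum_ip_ix_i\ge\sum_{j\le\ell}p(S_j)$. Therefore
$$\Phi(\hat\pi,h\ell)\le\Gamma+\sum_ic_i(h-1)+h\Big(\ell\,\mathbb E_S\,p(S)-\sum_{j\le\ell}p(S_j)\Big).$$

For $0\le\tau<\bar p$, the set $A_\tau=\{i:p_i\le\tau\}$ contains only items with $x_i\ge1$. Moreover,
$$p(S)=\int_0^{\bar p}\mathbf 1[S\cap A_\tau=\emptyset]\,d\tau,\qquad N(A_\tau)\le M(\tau):=\sum_{i:p_i>\tau}x_i.$$
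Lemma 4.1 now yields
$$\Phi(\hat\pi,h\ell)\le\Gamma+\sum_ic_i(h-1)+h\int_0^{\bar p}\Big(\sqrt{2\Lambda M(\tau)}+2\Lambda\Big)d\tau.\tag{2}$$
We will also use
$$\sqrt{2\Lambda M}\le\epsilon M+\frac\Lambda{2\epsilon},\qquad h\int_0^{\bar p}M(\tau)\,d\tau=\sum_ip_ihx_i\le\Gamma.\tag{3}$$

Since $\bar p\le C$, the last term of (2) is at most $\epsilon\Gamma+O(h\Lambda/\epsilon)$. Together with $c_i(h-1)\le C(h-1)$, this proves (a). Taking $h=1$ and $\epsilon=1/2$, it also proves (c).

For (b), we have $\bar p=h^{-\alpha}$ and $\sum_ic_i(h-1)=O(rh^\gamma)$. Substituting $\tau=h^{-\alpha}s$ turns the last term of (2) into
$$h^\gamma\int_0^1\Big(\sqrt{2\Lambda\tilde M(s)}+2\Lambda\Big)ds,\qquad \tilde M(s)=\sum_{i:x_i\ge1}x_i\mathbf 1[s<x_i^{-\alpha}].$$
The summand $2\Lambda$ contributes $O(rh^\gamma)$ in expectation. Split the remaining integral at $s_0=\epsilon^{2\alpha}$. By (3), the range $[0,s_0]$ contributes at most $\epsilon\Gamma+h^\gamma\Lambda\epsilon^{2\alpha-1}$, and $\epsilon^{2\alpha-1}\le\epsilon^{1-\kappa}$.

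For the range $[s_0,1]$, observe that $\int_0^1\tilde M(s)s^{1/\alpha-1}ds\le\alpha r$. By Cauchy–Schwarz,
$$\int_{s_0}^1\sqrt{\tilde M(s)}\,ds\le\sqrt r\,\Big(\int_{s_0}^1s^{1-1/\alpha}ds\Big)^{1/2}.$$
The last factor is $O(1)$ for $\alpha>1/2$, is $O(\epsilon^{2\alpha-1})$ for $\alpha<1/2$, and equals $\sqrt{\ln(1/\epsilon)}$ for $\alpha=1/2$. In the last case we also have
$$\int_0^1\sqrt{\tilde M(s)}\,ds\le\sum_{i:x_i\ge1}\sqrt{x_i}\cdot x_i^{-1/2}\le r.$$
Since $\mathbb E\sqrt\Lambda=O(\sqrt r)$, part (b) follows. □

### 4.2 Online Performance Guarantees

The sampled buyers must themselves be served, which we do in doubling phases.

**Algorithm** $\mathit{AllocateAll}(\epsilon)$

1. Put $h=\lceil\epsilon^{-\beta}\rceil$ and $\ell=\lceil n/h\rceil$. Give buyer 1 any item on her list.
2. For each $j\ge0$ with $2^j<\ell$, serve buyers $2^j+1,\dots,\min\{2^{j+1},\ell\}$ using $\mathit{Learn}(2^j,1)$.
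3. Serve all remaining buyers using $\mathit{Learn}(\ell,h)$.

**Theorem 4.3.** *For either cost class, all $n$ and $r$, and $\epsilon\in(0,1/2]$,*
$$\mathbb E\,\mathrm{ALG}\le(\rho+O(\epsilon))\,\mathbb E\,\mathrm{OPT}+O(rL/\epsilon^\kappa).$$

*Proof.* By subadditivity, we may charge each phase separately. By (1), Theorem 4.2(c) and Lemma 3.1, the first $\ell$ buyers have expected cost
$$C+\sum_{2^j<\ell}O\Big(\Phi(2^j)+\sqrt{r\Phi(2^j)}\Big)=O(\Phi(\ell)+r)=O(\epsilon\Phi(h\ell)+r).$$
Here both sums are bounded by geometric series, because $\Phi(2^j)\le2(2^j/\ell)^\gamma\Phi(\ell)$.

By (1) and Theorem 4.2(a) or (b), the last phase has expected cost at most $(1+\epsilon)\rho\Phi(h\ell)+O(rL/\epsilon^\kappa)$. Since $h\ell\le n+h$,
$$\Phi(h\ell)\le\Phi(n)+\sum_ic_i(h)=\Phi(n)+O(r/\epsilon^\kappa).$$

It remains to compare $\Phi(n)$ with the optimum in hindsight. Apply Theorem 4.2 to $\mathit{Learn}(n,1)$ with an exact offline algorithm. Then $\Gamma=\mathrm{OPT}$, so
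$$\Phi(n)\le\mathbb E\,\Phi(\hat\pi,n)\le(1+\epsilon)\mathbb E\,\mathrm{OPT}+O(rL/\epsilon^\kappa).$$
Combining these bounds proves the theorem. □

### 4.3 Lower Bounds

**Theorem 4.4.** *Fix either cost class. Let $r\ge5$, and let $n^\gamma/r$ exceed a sufficiently large constant. There are costs in the class for which every randomized online algorithm has competitive ratio*
$$1+\Omega\big((r/n^\gamma)^{1/(\kappa+1)}\big).$$
*In the $\beta$-nice case, these costs depend on $n$ and $r$.*

The hard instances consist of disjoint copies of a *gadget*. A gadget has at most four items and six lists, including two items $a,b$ and the list $\{a,b\}$. Under sign $+$, each buyer has list $S$ with probability $\lambda_S^+/n$. Sign $-$ is the mirror image under a cost-preserving symmetry that exchanges $a$ and $b$. The *wrong item* is $b$ under sign $+$ and $a$ under sign $-$. With $H$ as in Fact 3.2, put
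$$t=\frac{\lambda_{\{a,b\}}}{128H}.$$

Let $n_S$ be the realized number of buyers with list $S$. The counts are *typical* if $|n_S-\lambda_S|\le10\sqrt{\lambda_S}$ for every list of the gadget. The gadget has *penalty* $G$ if, for typical counts, every allocation that gives the wrong item to at least $t$ buyers with list $\{a,b\}$ costs at least $G$ more than the gadget's optimum.

**Lemma 4.5.** *Suppose $H\ge1$, $t\ge20$, and the sign is uniformly random. Then any online algorithm exceeds the gadget's optimum by at least $G$ with probability at least $1/4$.*

*Proof.* Consider the first $t_0=\lceil n/(32H)\rceil$ buyers. Since $n/(32H)\ge4t\ge1$, we have $t_0\le n/(16H)$. By Fact 3.2, their laws under the two signs are within total variation $1/4$.

In expectation, at least $4t$ of these buyers have list $\{a,b\}$. By Chebyshev's inequality, at least $2t$ do with probability at least $1-1/t$. Let $E_a$ be the event that at least $t$ of those receive $a$, and define $E_b$ likewise. Then
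$$\Pr\nolimits_+[E_b]+\Pr\nolimits_-[E_a]\ge\Pr\nolimits_+[E_a\cup E_b]-\tfrac14\ge0.7.$$
So the wrong item is given to at least $t$ such buyers with probability at least $0.35$. By Chebyshev's inequality again, the counts are atypical with probability at most $0.06$. □

**Lemma 4.6.** *For either cost class and all sufficiently large $z$, there is a gadget with $H\ge1$, $t\ge20$, penalty $\Omega(z^\kappa)$, expected optimum $O(z^{\kappa+1})$, and $\sum_S\lambda_S=O(z^{\beta(\kappa+1)})$.*

*Proof.* We give three gadgets, with exponents $1$, $2\gamma$ and $\beta+1$ in place of $\kappa$. The first two have $\alpha$-poly costs, and for that class we use the one with the larger exponent. By symmetry, it suffices to treat sign $+$. Asymptotic notation refers to $z\to\infty$.

**Gadget I: rare buyers.** The items are $a,b$, and the expected counts are as follows.

| List | $\{a,b\}$ | $\{a\}$ | $\{b\}$ |
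|---|---|---|---|
| $\lambda^+$ | $z^{2\beta}$ | $z^\beta$ | $0$ |

Here $H=2z^\beta$ and $t=z^\beta/256$. If $m$ buyers arrive in the gadget, the optimum is $c(m)$, whose expectation is $O(z^2)$.

For typical counts, at least $t$ buyers must receive $a$. If at least $t$ also receive $b$, concavity bounds the excess cost below by
$$c(t)+c(m-t)-c(m)\ge c(t)-t(m-t)^{-\alpha}=\Omega(t^\gamma)=\Omega(z),$$
because $t=o(m)$.

**Gadget II: a near tie.** The items are $a,b,f$. Put $d=z^{\beta+2}$ and $g=z^{\beta+1}$.

| List | $\{a,b\}$ | $\{a,f\}$ | $\{b,f\}$ | $\{f\}$ |
|---|---|---|---|---|
| $\lambda^+$ | $4d$ | $d+g$ | $d-g$ | $d$ |

Now $H=\Theta(g^2/d)=\Theta(z^\beta)$ and $t=\Theta(z^2)=o(d)$. Typical counts differ from their means by $O(\sqrt d)=o(g)$.

Let $m\sim7d$ be the total count, and let $y=n_{\{a,b\}}+n_{\{a,f\}}\sim5d$. Using $a$ wherever possible and $f$ otherwise costs $R=c(y)+c(m-y)$. Hence the expected optimum is $O(d^\gamma)=O(z^{2\gamma+1})$.

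For typical counts, consider an allocation with quantities $x_a,x_b,x_f$, where $x_b\ge t$. The lists force
$$x_a\le y,\qquad x_b\le y-g,\qquad t\le x_f\le(3+o(1))d.$$

If $x_a\ge t$, all three quantities lie in $[t,y]$, so they are majorized by $(y,m-y-t,t)$. The cost is therefore at least
$$R+c(t)-t(m-y-t)^{-\alpha}=R+\Omega(z^{2\gamma}).$$

If $x_a<t$, both $x_b$ and $x_a+x_f$ are at most $y-g$. By subadditivity and concavity, the cost is at least
$$c(y-g)+c(m-y+g)\ge R+g\big((3d)^{-\alpha}-(4d)^{-\alpha}\big)=R+\Omega(z^{2\gamma}).$$

**Gadget III: two linked choices.** Put
$$g=z^{\beta+1},\qquad s=z^{\beta+2},\qquad d=z^{2\beta+1},\qquad F=2(1-\gamma)s.$$
Items $a,b$ have cost $P$, and items $a',b'$ have cost $Q$, where
$$P(x)=\min\{x,\;g^{1-\gamma}x^\gamma\},\qquad Q(x)=\min\{x,\;F+\gamma x\}.$$
Both functions are concave and equal $1$ at $x=1$. The left derivative of each is at least $\gamma$ times its average cost, so both are $\beta$-nice. The symmetry exchanges $a$ with $b$ and $a'$ with $b'$.

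| List | $\{a,b\}$ | $\{a',b'\}$ | $\{a'\}$ | $\{b'\}$ | $\{a,b'\}$ | $\{a',b\}$ |
|---|---|---|---|---|---|---|
| $\lambda^+$ | $d$ | $2s$ | $s+g$ | $s-g$ | $g$ | $g$ |
| Realized count | $m$ | $m'$ | $y_a$ | $y_b$ | $v_1$ | $v_2$ |

Here $H=\Theta(g^2/s)=\Theta(z^\beta)$ and $t=\Theta(g)$. Since $P(d)=s$, the expected optimum is $O(s)=O(z^{\beta+2})$.

Assume the counts are typical. Every count other than $m$ is within $o(g)$ of its mean. Also $P(m\pm2g)=P(m)+o(g)$, because $g=o(d)$ and $P(d)/d=z^{1-\beta}\to0$.

Put $R=F+\gamma(m'+y_a)+y_b$. The permutation $a,a',b',b$ shows that the optimum is at most
$$P(m)+R+\gamma g+o(g).\tag{4}$$

We need two bounds for an arbitrary allocation. First, $x_a+x_b\ge m$ and concavity give
$$P(x_a)+P(x_b)\ge P(m)+\min\{x_a,x_b,g\}-o(g).\tag{5}$$

Second, suppose the primed items serve the $m'+y_a+y_b$ buyers who have only primed options, and $b'$ also serves $y\le3g/2$ further buyers. We claim that
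$$Q(x_{a'})+Q(x_{b'})\ge R+y.\tag{6}$$
To check this, consider which of the two items use the line $F+\gamma x$ in the definition of $Q$.

- If only $a'$ does, the cost is at least $R+y$.
- If only $b'$ does, it is at least $R+(1-\gamma)(y_a-y_b)+\gamma y$. This is at least $R+y$, since $y_a-y_b\sim2g$.
- If neither does, it is at least $R+(1-\gamma)(m'+y_a-2s)=R+\Omega(s)$.
- If both do, it is at least $R+(1-\gamma)(2s-y_b)=R+\Omega(s)$.

Since $g=o(s)$, this proves (6).

Now suppose that at least $t$ buyers with list $\{a,b\}$ receive $b$. There are two cases.

*Case $x_a<x_b$.* Let $e$ of the buyers with list $\{a,b'\}$ receive $a$. By (5), the unprimed items cost at least $P(m)+e-o(g)$. By (6), the primed items cost at least $R+v_1-e$. The total exceeds (4) by at least $(1-\gamma)g-o(g)$.

*Case $x_a\ge x_b$.* Let $e$ of the buyers with list $\{a',b\}$ receive $b$. By (5), the unprimed items cost at least $P(m)+\min\{t+e,g\}-o(g)$. All slopes of $Q$ are at least $\gamma$, so (6) with $y=0$ shows that the primed items cost at least $R+\gamma(v_2-e)$. The total exceeds (4) by at least
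$$\min\{t+e,g\}-\gamma e-o(g)\ge\min\{t,(1-\gamma)g\}-o(g).$$

In both cases the excess is $\Omega(g)=\Omega(z^{\beta+1})$. □

*Proof of Theorem 4.4.* Take $k=\lfloor(r-1)/4\rfloor$ disjoint gadgets with independent uniform signs. Define $z$ by $kz^{\kappa+1}=\eta n^\gamma$, where $\eta$ is a small constant.

The expected counts sum to $O(kz^{\beta(\kappa+1)})=O(\eta^\beta n)$, which is at most $n$ for small $\eta$. Give all remaining probability to buyers who want only one extra item, with $\alpha$-poly cost. Nobody wants any other items. When $n^\gamma/r$ is large enough, $z$ is large enough for Lemma 4.6.

For every choice of signs, $\mathbb E\,\mathrm{OPT}=O(kz^{\kappa+1}+n^\gamma)=O(n^\gamma)$. The difference $\mathrm{ALG}-\mathrm{OPT}$ is the sum of the nonnegative excesses in the gadgets. Apply Lemma 4.5 to each gadget, conditioning on the other signs. This gives
$$\mathbb E[\mathrm{ALG}-\mathrm{OPT}]=\Omega(kz^\kappa)=\Omega(n^\gamma/z).$$
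Some choice of signs therefore has ratio $1+\Omega(1/z)$, as required. □

**Corollary 4.7.** *Let $r\ge5$ and let $n^\gamma/r$ be sufficiently large. With unrestricted computation, the optimal competitive ratio is*
$$1+\Theta\big((r/n^\gamma)^{1/(\kappa+1)}\big)$$
*for $\alpha$-poly costs with $\alpha\ne1/2$, and in the worst case over $\beta$-nice costs. For $\alpha=1/2$, the upper bound on the excess over $1$ is larger by a factor $O(\min\{r,\ln(n/r^2)\}^{1/4})$.*

*Proof.* Theorem 4.3 with $\rho=1$, together with Lemma 3.1, gives ratio $1+O(\epsilon+rL\epsilon^{-\kappa}n^{-\gamma})$. Balance the two terms and compare with Theorem 4.4. □

Solving these bounds for $n$ gives the table of Section 1.1.

## 5 General Unit Demand Utilities

We now allow values in $[0,1]$ and arbitrary nonincreasing marginal costs.

### 5.1 Generalization

For prices $p\ge0$ and a supply rate $q\ge0$, define
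$$f_p(u)=\max\{0,\max_i(u_i-p_i)\},\qquad U(p)=\mathbb Ef_p(u),\qquad w(q)=\min_{p\ge0}\big(U(p)+p\cdot q\big).$$
The minimum may be restricted to $[0,1]^r$, so $w$ is $1$-Lipschitz in the $\ell_1$ norm.

**Lemma 5.1.** *For every $\ell$ and every $\epsilon\in(0,1]$, the nonnegative random variable*
$$Z_\ell=\sup_{p\ge0}\Big(\Big|\sum_{j\le\ell}f_p(u_j)-\ell U(p)\Big|-\epsilon\ell U(p)\Big)$$
*has expectation $O(r/\epsilon)$.*

*Proof.* See Appendix A. □

Let $W_\ell(m)$ be the maximum welfare of the first $\ell$ buyers with integer supply vector $m$. Bipartite matching duality gives $W_\ell(m)=\min_{p\ge0}\big(\sum_{j\le\ell}f_p(u_j)+p\cdot m\big)$. Hence, simultaneously for all $m$,
$$(1-\epsilon)\ell w(m/\ell)-Z_\ell\le W_\ell(m)\le(1+\epsilon)\ell w(m/\ell)+Z_\ell.\tag{7}$$

To sell a given supply, we use a form of exponential pricing [1, 8].

**Lemma 5.2.** *Let $q\in[0,1]^r$ and $\epsilon\in(0,1/2]$. Without knowing the distribution, one can post prices to $N$ buyers so that at most $Nq_i$ copies of each item $i$ are sold and the expected welfare is at least $(1-2\epsilon)Nw(q)-2r/\epsilon$.*

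*Proof.* Let $x_{j,i}$ indicate that buyer $j$ buys item $i$. Offer buyer $j$ the prices
$$p_{j,i}=\exp\Big(\epsilon\Big(1+\sum_{j'<j}x_{j',i}-jq_i\Big)\Big).$$
A sale requires $p_{j,i}\le1$, so at most $jq_i$ copies are sold to the first $j$ buyers.

Using $e^y\le1+y+y^2$ for $|y|\le1$, and $(x_{j,i}-q_i)^2\le x_{j,i}+q_i$, we get
$$p_{j+1,i}-p_{j,i}\le\epsilon p_{j,i}\big((1+\epsilon)x_{j,i}-(1-\epsilon)q_i\big).$$
Sum over $j$ and $i$. Since $p_{1,i}\le2$ and prices are positive, the revenue is at least $(1-2\epsilon)\sum_jp_j\cdot q-2r/\epsilon$.

Given the past, buyer $j$ has expected utility $U(p_j)$. Welfare is utility plus revenue, and $U(p_j)+p_j\cdot q\ge w(q)$. □

### 5.2 Online Performance Guarantees

**Algorithm** $\mathit{SampleAndPrice}(\epsilon)$

1. Put $h=\lceil1/\epsilon\rceil$ and $\ell=\lfloor n/(h+1)\rfloor$. Observe the first $\ell$ buyers and give them nothing.
2. Choose a supply $m\in\{0,\dots,\ell\}^r$. With a budget, use a $\rho$-approximation, $\rho\le1$, to maximize $W_\ell(m)$ subject to $\sum_ic_i(hm_i)\le B$. For surplus, maximize $hW_\ell(m)-\sum_ic_i(hm_i)$ exactly.
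3. Apply Lemma 5.2 to the next $h\ell$ buyers with $q=m/\ell$. Give nothing to any remaining buyers.

For the budgeted problem, $\rho=1-1/e$ is available in polynomial time [4, Theorem 5.4]. One can also obtain this factor from monotone submodular maximization under a knapsack constraint [16], with one ground element for each item and quantity.

**Theorem 5.3.** *Let $\epsilon\in(0,1/6]$. For the budgeted problem, the algorithm never exceeds the budget, and*
$$\mathbb E\,\mathrm{ALG}\ge(\rho-6\epsilon)\,\mathbb E\,\mathrm{OPT}-O(r/\epsilon^2).$$
*For social surplus, its regret is $O(\epsilon n+r/\epsilon^2)$. With exact offline optimization, both problems admit regret $O(r^{1/3}n^{2/3})$.*

*Proof.* If $\ell=0$, then $n\le h$ and there is nothing to prove. Otherwise, the production cost is at most $\sum_ic_i(hm_i)$. By Lemma 5.2, (7) and Lemma 5.1, the expected welfare is at least
$$(1-3\epsilon)\,\mathbb E[hW_\ell(m)]-O(r/\epsilon^2).\tag{8}$$

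Let $m^*$ be the optimal supply in hindsight, and put $m'=\lfloor\ell m^*/n\rfloor$. Then $hm'\le m^*$ and $\ell w(m'/\ell)\ge\ell w(m^*/n)-r$. Apply (7) for $\ell$ buyers and for $n$ buyers. Since $h\ell\ge(1-\epsilon)n-h$ and $W_n(m^*)\le n$, we obtain
$$hW_\ell(m')\ge(1-3\epsilon)W_n(m^*)-Z_n-h(1+r+Z_\ell).\tag{9}$$
The terms subtracted at the end have expectation $O(r/\epsilon^2)$.

With a budget, $m'$ is feasible in step 2, so $W_\ell(m)\ge\rho W_\ell(m')$. For surplus,
$$hW_\ell(m)-\sum_ic_i(hm_i)\ge hW_\ell(m')-\sum_ic_i(m_i^*),$$
and all the welfare terms are at most $n$. In each case, combine this with (8) and (9).

For the last claim, take $\epsilon=(r/n)^{1/3}$. If this exceeds $1/6$, allocating nothing already meets the bound. □

### 5.3 Lower Bound

**Theorem 5.4.** *Fix $\alpha\in(0,1)$. Let $r\ge2$ and let $n/r$ be sufficiently large. The following hold for all randomized online algorithms, even with $\{0,1\}$ values and lists of size at most one.*

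*(a) For $\alpha$-poly costs and a suitable budget, the worst-case regret is $\Omega(r^{1/3}n^{2/3})$.*

*(b) The same holds for social surplus, with a suitable common multiple of the $\alpha$-poly cost.*

*(c) For every sufficiently small $\epsilon$, if $n\ge r/\epsilon^3$, there is a budget for which each algorithm has a distribution with $\mathbb E\,\mathrm{ALG}\le(1-\epsilon)\mathbb E\,\mathrm{OPT}-\Omega(r/\epsilon^2)$ under $\alpha$-poly costs.*

*Proof.* Let $k=\lfloor r/2\rfloor$, let $d\le n/(2k)$ be a large integer, and put $g=\lfloor d^{2/3}/4\rfloor$. Form $k$ pairs of items. In each pair, independently and uniformly, call one item *good* and the other *bad*. A buyer wants only a given good item with probability $(d+g)/n$, and only a given bad item with probability $(d-g)/n$. With the remaining probability she wants nothing.

Let $n_i$ be the demand for item $i$, and let $x_i\le n_i$ be the demand that the algorithm serves. Note that $\mathbb E|n_i-\mathbb En_i|\le\sqrt{2d}$.

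*Reduction to separate items.* Put $\mu=d/c(d)$ and $\psi(x)=x-\mu c(x)$. The function $\psi$ is convex, has slope at most $1$, and vanishes at $0$ and $d$. Also $\psi(d/2)\sim-(2^\alpha-1)d/2$. So, for $\eta=(2^\alpha-1)/2$ and large $d$, convexity gives
$$\psi(x)\le-\eta\min\{x,d-x\}\ \text{ on }[0,d],\qquad\psi'\ge\eta\ \text{ on }(d,\infty).\tag{10}$$

For the budgeted problem, take $B=kc(d+g)$. Feasibility gives
$$\mathrm{ALG}\le\mu B+\sum_i\psi(x_i)=k(d+g)-k\psi(d+g)+\sum_i\psi(x_i).$$
For surplus, take costs $\mu c$, so that $\mathrm{ALG}\le\sum_i\psi(x_i)$. In both problems, compare with serving $\min\{n_i,d+g\}$ buyers of each good item. The regret is then at least
$$k\psi(d+g)-\mathbb E\sum_i\psi(x_i)-k\sqrt{2d}.$$

Put $\bar x_i=\min\{x_i,d+g\}$ for a good item and $\bar x_i=\min\{x_i,d-g\}$ for a bad one. Define the *loss* of a good item as $\psi(d+g)-\psi(\bar x_i)$, and that of a bad item as $-\psi(\bar x_i)$. Since $\psi$ has slope at most $1$, the regret is at least the expected total loss minus $3k\sqrt{2d}$.

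By (10), all losses are nonnegative. A loss is at least $\eta g/4$ if the item is bad and $x_i\ge g/4$, or if it is good and $x_i\le d+3g/4$.

*The loss of one item.* Fix an item $i$, and condition on the labels in the other pairs. Let $t_0=\lceil gn/d\rceil$, and let $E$ be the event that at least $g/4$ units of demand for $i$ are served among the first $t_0$ buyers. Here $H\le4g^2/d$, so Fact 3.2 bounds the total variation by $\sqrt{8g^3/d^2}\le1/2$. Thus
$$\Pr[E\mid i\text{ bad}]+\Pr[\overline E\mid i\text{ good}]\ge1/2.$$

If $i$ is good, its demand after time $t_0$ has mean at most $(d+g)(1-g/d)\le d$. This demand exceeds $d+g/2$ with probability at most $4d/g^2$, which is at most $1/4$ for large $d$. Outside that event, $\overline E$ implies $x_i\le d+3g/4$. The expected loss of $i$ is therefore at least $\eta g/32$.

Summing over items shows that, for some labeling, the regret is at least $\eta'kd^{2/3}$, for a constant $\eta'\in(0,1]$.

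Taking $d=\lfloor n/(2k)\rfloor$ proves (a) and (b). For (c), take $d=\lfloor(\eta'/4\epsilon)^3\rfloor$. Then $\epsilon\,\mathbb E\,\mathrm{OPT}\le2\epsilon kd\le\eta'kd^{2/3}/2$, and the other half of the regret is $\Omega(r/\epsilon^2)$. □

## References

[1] S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. In *SODA*, 2015.

[2] S. Agrawal, Z. Wang, and Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 62(4), 2014.

[3] A. Blum, A. Gupta, Y. Mansour, and A. Sharma. Welfare and profit maximization with production costs. In *FOCS*, 2011.

[4] A. Blum, Y. Mansour, and L. Yang. Online allocation and pricing with economies of scale. In *WINE*, 2015.

[5] J. Cardinal and C. Dumeunier. Set covering problems with general objective functions. arXiv:0802.2184, 2008.

[6] O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*, 2014.

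[7] K. Dutta, E. Ezra, and A. Ghosh. Two proofs for shallow packings. In *SoCG*, 2015.

[8] R. Ghuge, S. Singla, and Y. Wang. Single-sample and robust online resource allocation. arXiv:2505.02963, 2025.

[9] A. Gupta, G. Kehne, and R. Levin. Random order set cover is as easy as offline. In *FOCS*, 2021.

[10] J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra. Do prices coordinate markets? In *STOC*, 2016.

[11] Z. Huang and A. Kim. Welfare maximization with production costs: a primal dual approach. In *SODA*, 2015.

[12] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61(5), 2015.

[13] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

[14] T. L. Magnanti and D. Stratila. Strongly polynomial primal-dual algorithms for concave cost combinatorial optimization problems. arXiv:1202.2654, 2012.

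[15] S. Sun and Y. Lin. Online stochastic allocation with increasing returns. arXiv:2609.34121, 2026.

[16] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 32(1), 2004.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proof of Lemma 5.1

Let $D_p=\{u:u_i>p_i\text{ for some }i\}$. Then $f_p(u)=\int_0^1\mathbf 1[u\in D_{p+\tau\mathbf 1}]\,d\tau$. Write $N_p$ for the number of sample points in $D_p$, and $\nu_p=\mathbb EN_p$. It suffices to bound $\mathbb E\sup_p(|N_p-\nu_p|-\epsilon\nu_p)$.

**Symmetrization.** Put $\epsilon'=\epsilon/4$. Since $N_p\le\nu_p+|N_p-\nu_p|$,
$$|N_p-\nu_p|-\epsilon\nu_p\le2\big(|N_p-\nu_p|-\epsilon'(N_p+\nu_p)\big).$$
By Jensen's inequality, replacing $\nu_p$ on the right by the count $N'_p$ in an independent sample can only increase the expected supremum. Swapping corresponding points of the two samples at random preserves their joint law and $N_p+N'_p$. It is therefore enough to show, for every fixed sample, that
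$$\mathbb E\max_A\big(|\sigma(A)|-\epsilon'|A|\big)=O(r/\epsilon).\tag{11}$$
Here $A$ ranges over the *traces* $\{j:u_j\in D_p\}$, and $\sigma(A)=\sum_{j\in A}\sigma_j$ for independent uniform signs $\sigma_j$.

**Counting small traces.** Let $k_i$ count the points whose first coordinate exceeding its price is coordinate $i$. The vector $(k_1,\dots,k_r)$ determines the trace. Indeed, once the points counted by $k_1,\dots,k_{i-1}$ are removed, the possible sets $\{j:u_{j,i}>p_i\}$ are nested, so each is determined by its size. Hence, on any set of points, there are at most $\binom{\lfloor k\rfloor+r}r\le(e(1+k/r))^r$ traces of size at most $k$.

**Packing.** Suppose that $M\ge2$ traces have size at most $k$ and pairwise symmetric differences at least $\delta k$, where $0<\delta\le2$. Keep each point independently with probability $\theta=\min\{1,3\ln M/(\delta k)\}$.

Two given traces become equal with probability at most $M^{-3}$, so all remain distinct with probability at least $3/4$. By Markov's inequality, applied twice, with probability at least $1/2$ at least half of the traces retain at most $4\theta k$ points. Both events occur for some outcome, so
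$$\frac M2\le\Big(e\Big(1+\frac{12\ln M}{\delta r}\Big)\Big)^r.$$
For $y=(\ln M)/r$ this gives $y\le2+\ln(12/\delta)+\ln(1+y)$. Hence $\ln M=O(r\ln(4/\delta))$.

**Chaining.** Let $Y_k=\max_{|A|\le k}|\sigma(A)|$. We use Dudley's inequality in its tail form [18, Theorem 8.1.6]. It states that, with probability at least $1-2e^{-x^2}$, the oscillation of a Rademacher process is $O(J+xD)$, where $D$ is the Euclidean diameter of the index set and $J$ is the integral of the square root of its metric entropy.

Our index set contains the empty trace and has $D\le\sqrt{2k}$. By the packing bound,
$$J=O\Big(\int_0^{\sqrt{2k}}\sqrt{r\ln(4k/v^2)}\,dv\Big)=O(\sqrt{rk}).$$
Hence $\mathbb EY_k^4=O(r^2k^2)$.

Finally, put $s_a=2^ar/\epsilon^2$ for $a\ge0$, and group the traces by size. Using $(y-v)^+\le y^4/v^3$ for $y\ge0$ and $v>0$, the left side of (11) is at most
$$\mathbb EY_{s_0}+\sum_{a\ge1}\mathbb E\big(Y_{s_a}-\epsilon's_a/2\big)^+=O(r/\epsilon)+\sum_{a\ge1}O\Big(\frac{r^2}{\epsilon^3s_a}\Big)=O(r/\epsilon).\qquad\square$$
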